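# Mixtures of $g$-Priors for Randomized Analysis of Variance with up to $o(n^2)$ Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian selection of main effects and interactions in analysis-of-variance (ANOVA) models with a fixed number of factors and normal errors, when the $n$ units are assigned to cells independently and uniformly at random. The nonzero effects are fixed arrays that satisfy a moment condition and have signal-to-noise ratios bounded away from zero and infinity. Each effect receives its own $g$-prior, with a hyper-prior scaled by the number of observations per parameter. This class contains the default fixed-effects prior of Rouder et al. (2012). We prove that the Bayes factors select the true model among all candidates whenever every effect has $o(n^2)$ parameters, even if least squares leaves no residual degrees of freedom. The condition is sharp: no procedure is consistent for an effect whose number of parameters is of order $n^2$ or more. For hyper-prior densities that are finite and positive at zero, and with $o(n^2/\log n)$ parameters, we also find the exact order of the evidence against an absent effect of diverging dimension.

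**Keywords:** ANOVA models, Bayes factor, consistency, randomization, supersaturated design, Zellner's $g$-prior.

## 1 Introduction

An analysis of variance is usually carried out to decide which main effects and interactions are present. The dimension of an interaction is a product over its factors, so a few factors with many levels can produce more parameters than there are observations. Most cells are then empty, and the effects are far from orthogonal in the sample.

Suppose that there are $p$ factors, and that factor $j$ has $L_j\ge2$ levels. Unit $i$ is observed in cell $x_i$, and

$$
y_i=\alpha+\sum_{S\in\gamma}f_S(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$

with independent $N(0,1)$ errors $\varepsilon_i$. Here $f_S$ is the effect of the set $S$ of factors. It has $k_S=\prod_{j\in S}(L_j-1)$ free parameters. A model $M_\gamma$ is specified by a subset $\gamma$ of a list $\mathcal E$ of candidate effects.

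Write $m_\gamma$ for the marginal likelihood of $M_\gamma$, and $\mathrm{BF}[M_\gamma:M_{\gamma'}]=m_\gamma/m_{\gamma'}$. Let $\gamma^*$ be the set of nonzero effects. The Bayes factors are *consistent* if $\mathrm{BF}[M_\gamma:M_{\gamma^*}]\to0$ in probability for every $\gamma\ne\gamma^*$.

Consistency with a growing dimension $k$ has been studied by Berger et al. (2003), Moreno et al. (2010), Maruyama (2012), Wang and Maruyama (2016) and Moreno et al. (2025), among others. A recurring finding is that conventional priors have an inconsistency region when $k$ is proportional to $n$. Wang (2017) removed this region, for comparisons with the null model, by placing the hyper-prior on $g/r$, where $r=n/k$. These papers concern the first two of the following scenarios.

**Scenario 1:** $k=o(n)$.

**Scenario 2:** $k$ is proportional to $n$, with $k<n$.

**Scenario 3:** $k\ge n$, possibly with $k/n\to\infty$.

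The default ANOVA Bayes factors of Rouder et al. (2012) use a separate $g$ for each effect. Wang (2017) pointed out that their consistency had not been established. Related block priors were studied by Som et al. (2014), with theory for block orthogonal designs, and by Porwal and Rodriguez (2024), who prove model selection consistency in fixed dimension. In an unbalanced layout, such Bayes factors are not functions of a few sums of squares, so the usual arguments do not apply.

We ask how fast the number of parameters may diverge if the whole ANOVA model is to be selected consistently. We answer this for a fixed number of factors and uniform random assignment, under a moment condition on the effects.

1. If the nonzero effects have signal-to-noise ratios bounded away from zero and infinity, a separate $g/r$ hyper-prior for each effect gives consistency whenever every $k_S=o(n^2)$ (Theorem 1). Different effects may follow different scenarios. The result covers the prior of Rouder et al. (2012).
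2. No procedure is consistent for such effects if some $k_S$ is of order $n^2$ or more (Theorem 2).
3. If the hyper-prior densities are finite and positive at zero and every $k_S=o(n^2/\log n)$, an absent effect of diverging dimension is penalized by a factor of exact order $\sqrt{k_S}/n$ (Theorem 3).

Several ideas come from earlier work.

- Randomization induces a variance-components covariance structure, a classical fact (Nelder, 1965).
- Dicker and Erdogdu (2016) used the invariance of a Gaussian design to treat fixed coefficients as random. Jiang et al. (2016) analyzed a misspecified random-effects likelihood with one variance component besides the error.
- Likelihood asymptotics with independent random effects are given by Jiang (1996) and, for balanced crossed layouts, by Lyu et al. (2024). Gao and Owen (2017) use moment estimators in sparse crossed layouts.
- The scale $\sqrt k/n$ is the detection boundary for dense signals in Gaussian regression (Ingster et al., 2010).

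The new step is uniform control of the likelihood for several crossed effects of unrelated dimensions, when the effects are fixed arrays. For instance, an interaction may have rank one.

Section 2 writes the model without constraints, and Section 3 specifies the priors. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Model reparameterization

Give the set of cells $\prod_j\{1,\dots,L_j\}$ the uniform distribution, and write $\|\cdot\|_m$ for $L^m$ norms. For nonempty $S\subseteq\{1,\dots,p\}$, let $H_S$ be the space of functions that depend only on the factors in $S$ and sum to zero over the levels of each of them. These spaces are orthogonal to each other and to the constants, and $\dim H_S=k_S$.

Let $\psi_S(x)\in\mathbb R^{k_S}$ list an orthonormal basis of $H_S$. Write $f_S=\psi_S'\beta_S$, and let $X_S$ have rows $\psi_S(x_i)'$. Then (1) becomes

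$$
Y=\alpha\mathbf 1+\sum_{S\in\gamma}X_S\beta_S+\sigma\varepsilon .
$$

The size of an effect is its pseudo-distance

$$
\delta_S=\|f_S\|_2^2/\sigma^2=\beta_S'\beta_S/\sigma^2 .
$$

The matrix $K_S=X_SX_S'/k_S$ does not depend on the basis. Its entries are $K_S(x_i,x_{i'})$, where

$$
K_S(x,x')=\prod_{j\in S}\frac{L_j\,1\{x(j)=x'(j)\}-1}{L_j-1}. \tag{2}
$$

We use two conditions. The numbers of levels and the true parameters may depend on $n$.

**(C1)** The number $p$, the list $\mathcal E$ and the set $\gamma^*\subseteq\mathcal E$ are fixed, and $J=|\mathcal E|$. The cells $x_1,\dots,x_n$ are independent, uniform, and independent of the errors.

**(C2)** For $S\in\gamma^*$, we have $\delta_S=O(1)$ and $\|f_S\|_{4J+4}=O(\|f_S\|_2)$.

Condition (C2) prevents an effect from being concentrated on a few cells that the sample would miss. All probabilities refer to both the assignment and the errors.

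## 3 Mixtures of $g$-priors

We take $p(\alpha,\sigma^2)\propto1/\sigma^2$ in every model. The matrix $X_S'X_S$ may be singular, so in Zellner's prior we replace it by its expectation $nI$. Independently for $S\in\gamma$, let

$$
\beta_S\mid g_S,\sigma^2\sim N\!\left(0,\frac{g_S\sigma^2}{n}I\right),\qquad
\tau_S=\frac{g_S}{r_S}\sim\pi_S,\qquad r_S=\frac n{k_S}. \tag{3}
$$

This is the scaling of Wang (2017), applied to each effect. It remains meaningful when $r_S<1$.

### 3.1 The hyper-priors

**(H)** The density of $\tau_S$ is $\pi_S(\tau)=c_{S,n}^{-1}\pi_S^\circ(\tau/c_{S,n})$. The scales $c_{S,n}$ are bounded away from zero and infinity. The function $\pi_S^\circ$ is a fixed, positive, continuous density on $(0,\infty)$ with $\sup_\tau\tau\pi_S^\circ(\tau)<\infty$.

All the Pearson type VI priors of Wang (2017) satisfy (H). They include the hyper-$g/r$ prior $\pi_S(\tau)=\tfrac12(1+\tau)^{-3/2}$.

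The fixed-effects prior of Rouder et al. (2012) also satisfies (H). It gives the orthonormal contrasts of an effect a common variance $g\sigma^2$, where $g$ has a scaled inverse $\chi^2_1$ distribution. By (2), this is (3) with $\tau_S=g\prod_{j\in S}(1-1/L_j)$, and the product lies in $[2^{-p},1]$.

### 3.2 The marginal likelihood

Put $\theta_0=\sigma^2$. Put $\theta_S=\sigma^2\tau_S$ for $S\in\gamma$, and $\theta_S=0$ otherwise. Let the columns of $A$ be an orthonormal basis of $\mathbf 1^\perp$, and define

$$
\Sigma_\theta=\theta_0I+\sum_{S\in\mathcal E}\theta_SK_S,\qquad
Q_\theta=A(A'\Sigma_\theta A)^{-1}A' .
$$

Integrating out $\alpha$ and the $\beta_S$ gives, up to a factor common to all models,

$$
m_\gamma=\int\mathcal L(\theta)\,\Pi_\gamma(d\theta),\qquad
\mathcal L(\theta)=\det(A'\Sigma_\theta A)^{-1/2}e^{-Y'Q_\theta Y/2}. \tag{4}
$$

Here $\Pi_\gamma$ is the image of the measure $\theta_0^{-1}d\theta_0\prod_{S\in\gamma}\pi_S(\tau_S)\,d\tau_S$.

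## 4 Bayes factor consistency

### 4.1 The range of consistency

**Theorem 1.** *Assume (C1), (C2) and (H), and let $\liminf\delta_S>0$ for $S\in\gamma^*$. If $k_S=o(n^2)$ for every $S\in\mathcal E$, then*

$$
\operatorname*{plim}_{n\to\infty}\mathrm{BF}[M_\gamma:M_{\gamma^*}]=0
\qquad\text{for every }\gamma\subseteq\mathcal E,\ \gamma\ne\gamma^* .
$$

*Proof.* See Appendix D. □

Thus the posterior probability of the true model tends to one under any fixed model prior that gives it positive mass. No relation among the growth rates of the $L_j$ is required.

As an illustration, take the two-way additive layout with $L_1,L_2\asymp n^{3/2}$. Regard the observations as edges joining row levels to column levels. The expected number of cycles is at most $\sum_{m\ge1}(n^2/L_1L_2)^m\to0$. Hence the additive model fits the data exactly with probability tending to one.

There is then no $F$ test of one factor adjusted for the other. The single-$g$ Bayes factor of Wang (2017) for the additive model, computed with $k$ equal to the rank $n-1$, is identically one. Theorem 1 shows that (4) still determines which main effects are present.

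The next result shows that the growth condition cannot be weakened.

**Theorem 2.** *Assume (C1). Fix $S\in\mathcal E$ and any sequence of values of $\alpha$ and of the other effects. Let $\delta_n>0$ be bounded, with $\delta_n=O(\sqrt{k_S}/n)$. Consider any tests whose rejection probability tends to zero when $f_S=0$ and $\sigma^2=1+\delta_n$. Then there are effects $f_S$ satisfying (C2), with $\sigma=1$ and $\delta_S\asymp\delta_n$, under which the rejection probability also tends to zero.*

*Proof.* See Appendix D. □

If $\liminf k_S/n^2>0$, we may take $\delta_n=1$. No Bayes factor, under any prior, is then consistent for all the effects allowed in Theorem 1.

### 4.2 Rates of evidence and small effects

We write $U_n\asymp_P u_n$ when both $U_n/u_n$ and $u_n/U_n$ are bounded in probability.

**Theorem 3.** *Assume (C1), (C2) and (H). Suppose that each $\pi_S^\circ$ has a finite positive limit at zero, and that $k_S=o(n^2/\log n)$ for all $S\in\mathcal E$. For each $S\in\gamma^*$, suppose that either $\liminf\delta_S>0$, or*

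$$
\liminf\frac{k_S}n>0\quad\text{and}\quad\frac{n\delta_S}{\sqrt{k_S\log n}}\to\infty .
$$

*(a) The Bayes factors are consistent.*

*(b) If $\gamma\supset\gamma^*$ and $k_S\to\infty$ for all $S\in\gamma\setminus\gamma^*$, then*

$$
\mathrm{BF}[M_\gamma:M_{\gamma^*}]\asymp_P\prod_{S\in\gamma\setminus\gamma^*}\frac{\sqrt{k_S}}n .
$$

*Proof.* See Appendix D. □

For effects of dimension at least proportional to $n$, part (a) reaches the lower bound of Theorem 2 up to a factor $\sqrt{\log n}$. Table 1 summarizes the results.

| Dimension of the effect | Selection with $\delta_S\asymp1$ | Penalty for including it when absent (Theorem 3) |
|---|---|---|
| $k_S\asymp n^b$, $0<b<1$ | consistent | $n^{b/2-1}$ |
| $k_S\asymp n$ | consistent | $n^{-1/2}$ |
| $k_S\asymp n^b$, $1<b<2$ | consistent | $n^{b/2-1}$ |
| $k_S\gtrsim n^2$ | impossible | not applicable |

Table 1: Behavior of the Bayes factors under the assumptions of Theorems 1–3.

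## 5 Concluding remarks

Under random assignment, scaling $g$ by $n/k$ separately for each effect gives consistent model selection up to the largest growth rate at which any method can be consistent.

The proofs use uniform assignment, a fixed number of factors, and normal errors. We make no claim for arbitrary fixed designs or unequal level probabilities. The order of the moment in (C2) has not been optimized. The results are asymptotic, and we have not examined finite-sample performance.

## Appendix A: Preliminaries and randomization

In Appendices A–C we assume the hypotheses of Theorem 1 or of Theorem 3. The Bayes factors are location and scale invariant, so we take $\alpha=0$ and $\sigma=1$. Put

$$
\theta^*=(1,(\delta_S)_{S\in\mathcal E}),\qquad \Sigma_*=\Sigma_{\theta^*},\qquad \ell=\log\mathcal L,\qquad q=2J+2 .
$$

Fix a constant $B\ge2+2\sum_S\delta_S$. Positive constants $c,C$ may change from line to line. The unsubscripted norm is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

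It suffices to prove the conclusions along a further subsequence of any subsequence. We may therefore assume the following classification.

- Each effect is either *wide*, with $\liminf k_S/n>0$, or *narrow*, with $k_S=o(n)$.
- For some $b\in(0,1)$, each effect is either *slow*, with $k_S=O(n^b)$, or has $k_S\ge n^{1-o(1)}$.

An effect is *active* if it belongs to $\gamma^*$. Under either theorem, $\delta_S$ is bounded away from zero for active narrow effects.

Let $W_S=K_S-I$ and $v=\theta_0+\sum_{S\text{ wide}}\theta_S$, with true value $v^*$. In the coordinates $(v,(\theta_S))$,

$$
\Sigma_\theta=vI+\sum_{S\text{ wide}}\theta_SW_S+\sum_{S\text{ narrow}}\theta_SK_S. \tag{5}
$$

We use three standard facts, in which $m\ge2$.

**(T1)** Martingale differences $D_i$ in a Hilbert space satisfy (Burkholder, 1988)

$$
\Big\|\sum D_i\Big\|_m\le C_m\Big\|\Big(\sum\|D_i\|^2\Big)^{1/2}\Big\|_m\le C_m\Big(\sum\|D_i\|_m^2\Big)^{1/2}.
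$$

**(T2)** Let $Z$ be a function of independent observations, and suppose that $Z-\Delta_i$ does not depend on observation $i$. Then

$$
\|Z-EZ\|_m\le C_m\Big\|\Big(\sum\Delta_i^2\Big)^{1/2}\Big\|_m .
$$

Indeed, the martingale differences of $Z$ are $E(\Delta_i\mid\mathcal F_i)-E(\Delta_i\mid\mathcal F_{i-1})$. Apply (T1) and the inequality of Stein (1970, Chapter IV), which states that $\|(\sum E(\Delta_i\mid\mathcal F_i)^2)^{1/2}\|_m\le C_m\|(\sum\Delta_i^2)^{1/2}\|_m$ for every filtration.

**(T3)** If $\xi$ is normal with identity covariance and any mean, and $H\succeq0$, then $Ee^{-\xi'H\xi/2}\le\det(I+H)^{-1/2}$.

The kernel (2) satisfies $K_S(x,x)=1$, $|K_S|\le1$, and $EK_S(x,x_1)^2=1/k_S$ for every $x$. For each fixed positive integer $m$, it follows that

$$
E\|W_S\|_F^{2m}\le C_m(n^2/k_S)^m . \tag{6}
$$

To see this, expand the power as a sum over multigraphs with $m$ edges. Keep a spanning forest, with $e\le m$ edges, and bound the other factors by one. Integrating out leaves gives $k_S^{-e}$. There are at most $2e$ vertices, and $n^2/k_S\ge1$, which proves (6). For narrow effects, (6) also holds with $K_S$ in place of $W_S$.

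We generate the design as $x_i=\rho z_i$. The $z_i$ are independent uniform cells, and $\rho$ applies an independent uniform permutation to the levels of each factor. This does not change the law of the data. By (2), every $K_S$ is a function of $z=(z_1,\dots,z_n)$.

**Lemma 1.** *We have $E(Y\mid z)=0$ and $\operatorname{Cov}(Y\mid z)=\Sigma_*$. For every vector $w$ determined by $z$,*

$$
E\big(|w'Y|^{2q}\mid z\big)^{1/2q}\le C(w'\Sigma_*w)^{1/2}.
$$

*Proof.* For functions $u_1,u_2$ of one factor with $L$ levels,

$$
E\,u_1(\rho l)u_2(\rho l')=\bar u_1\bar u_2+\operatorname{cov}(u_1,u_2)\frac{L\,1\{l=l'\}-1}{L-1}.
$$

Multiplying over factors and extending bilinearly gives

$$
E f_S(\rho x)f_T(\rho x')=1\{S=T\}\,\delta_SK_S(x,x').
$$

The means are zero, so the first two claims follow.

Let $m=2q$. Let $h(l,l')$ be an $L\times L$ array with zero row sums, and put $\nu_l=\|h(l,\cdot)\|_m$. Reveal $\rho1,\rho2,\dots$ in turn. For $l<L$, the $l$th martingale difference of $\sum_lh(l,\rho l)$ is the conditional centering of

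$$
h(l,\rho l)-\frac1{L-l}\sum_{l'>l}h(l',\rho l).
$$

Since $\rho l$ is uniform, its $L^m$ norm is at most $2\nu_l+2(L-l)^{-1}\sum_{l'>l}\nu_{l'}$. The last difference is zero. Hardy's inequality for averages and (T1) give

$$
\Big\|\sum_lh(l,\rho l)\Big\|_m\le C\Big(\sum_l\nu_l^2\Big)^{1/2}. \tag{7}
$$

We claim that every array $\bar w$ indexed by the level combinations of $S$ satisfies

$$
\Big\|\sum_{\mathbf l}\bar w(\mathbf l)f_S(\rho\mathbf l)\Big\|_m\le C^{|S|}\|\bar w\|\,\|f_S\|_m. \tag{8}
$$

Use induction on $|S|$. Condition on the permutations $\tilde\rho$ of all factors except the first, and apply (7) to $h(l,l')=\sum_{\mathbf j}\bar w(l,\mathbf j)f_S(l',\tilde\rho\mathbf j)$. Minkowski's inequality moves the $L^m$ norm over $\tilde\rho$ inside the sum of squares. The induction hypothesis bounds this norm of $h(l,l')$ by $C^{|S|-1}\|\bar w(l,\cdot)\|\,\|f_S(l',\cdot)\|_m$. Averaging $m$th powers over $l'$ proves (8).

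Now let $\bar w(\mathbf l)$ be the sum of the $w_i$ for which $z_i$ has levels $\mathbf l$ on $S$. Let $P$ center an array in every coordinate. Replacing $\bar w$ by $P\bar w$ does not change the left side of (8). By (2),

$$
w'K_Sw=\prod_{j\in S}\frac{L_j}{L_j-1}\,\|P\bar w\|^2. \tag{9}
$$

By (C2), effect $S$ therefore contributes at most $C(\delta_Sw'K_Sw)^{1/2}$ to the norm of $w'Y$. The errors contribute at most $C\|w\|$. □

## Appendix B: The likelihood on bounded sets

Define

$$
\mathcal K_z(\theta)=E\{\ell(\theta^*)-\ell(\theta)\mid z\},\qquad \mathcal K(\theta)=E\mathcal K_z(\theta).
$$

Put $h=\theta-\theta^*$, $\theta_t=\theta^*+th$, and $\kappa(\lambda)=\log(1+\lambda)-\lambda/(1+\lambda)$. Let $V=A'\Sigma_*A$, and let $\lambda_i$ be the eigenvalues of $\Gamma=V^{-1/2}A'\Sigma_hAV^{-1/2}$. Lemma 1 gives

$$
\mathcal K_z(\theta)=\frac12\sum_i\kappa(\lambda_i)
=\frac12\int_0^1t\operatorname{tr}\{(Q_{\theta_t}\Sigma_h)^2\}\,dt. \tag{10}
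$$

In particular, $\mathcal K$ is nondecreasing along rays from $\theta^*$.

Let $I_S=k_S$ for active narrow effects, and $I_S=n^2/k_S$ for all others. Define

$$
d^2(\theta)=n(v-v^*)^2+\sum_Sd_S^2(\theta_S),
$$

where

$$
d_S^2(\theta_S)=
\begin{cases}
k_S\log\{1+(n\theta_S/k_S)^2\},&S\text{ narrow and inactive},\\
I_S(\theta_S-\delta_S)^2,&\text{otherwise}.
\end{cases}
$$

**Lemma 2.** *If $\theta\in(0,B]\times[0,B]^J$, then $\mathcal K(\theta)\ge c\,d^2(\theta)$.*

*Proof.* We use a Cramér–Rao argument in the *Gaussian working model* at $\theta$. In this model the design is as in (C1), the error variance is $\theta_0$, and the $\beta_S\sim N(0,\theta_SI/k_S)$ are independent. Put $N=n-1$ and $\tilde y_i=y_i-y_n$ for $i\le N$, and let

$$
T_S=\frac{k_S}{N(N-1)}\sum_{i\ne j\le N}\tilde y_i\tilde y_jK_S(x_i,x_j).
$$

Given the coefficients and observation $n$, this is a U-statistic with mean $\|\beta_S\|^2$. The expectation of its conditional variance is at most

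$$
\frac4N E\{\tilde y_1^2f_S(x_1)^2\}+\frac{2k_S^2}{N(N-1)}E\{\tilde y_1^2\tilde y_2^2K_S(x_1,x_2)^2\}
\le C\Big(\frac{\theta_S}n+\frac{k_S}{n^2}\Big).
$$

For the last step, condition on the design. The variables $\tilde y_1,\tilde y_2$ are then centered normal with bounded variances, and $f_S(x_1)\sim N(0,\theta_S)$. Since $\operatorname{Var}\|\beta_S\|^2=2\theta_S^2/k_S$, we obtain

$$
ET_S=\theta_S,\qquad\operatorname{Var}T_S\le C(\theta_S+k_S/n)^2/k_S .
$$

Let $T_0$ be the sample variance of $\tilde y_1,\dots,\tilde y_N$ minus $\sum_{S\text{ narrow}}T_S$. Its conditional mean is $\theta_0+\sum_{S\text{ wide}}\|\beta_S\|^2$. The same bounds give $ET_0=v$ and $\operatorname{Var}T_0\le C/n$.

Each of these statistics has the form $Y'HY$, where $H$ is symmetric, is determined by the design, and satisfies $H\mathbf 1=0$. For any direction $h$, the Cauchy–Schwarz inequality gives

$$
\{E\operatorname{tr}(H\Sigma_h)\}^2\le E\operatorname{tr}\{(H\Sigma_\theta)^2\}\;E\operatorname{tr}\{(Q_\theta\Sigma_h)^2\}.
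$$

By unbiasedness, the left side is $h_S^2$ or $h_v^2$, in the coordinates of (5). The first factor on the right is at most half the variance of the statistic. Hence

$$
E\operatorname{tr}\{(Q_\theta\Sigma_h)^2\}\ge c\Big\{nh_v^2+\sum_S\frac{k_Sh_S^2}{(\theta_S+k_S/n)^2}\Big\}.
$$

Apply this at $\theta_t$ and integrate as in (10). For an inactive narrow effect, the integral is $k_S\kappa(n\theta_S/k_S)$, and $\kappa(x)\ge c\log(1+x^2)$ for $x\ge0$. For any other effect, $k_S/(B+k_S/n)^2\ge cI_S$. □

For $\Lambda\ge1$, let $\Theta_\Lambda=\{\theta:\theta^*/\Lambda\le\theta\le B\}$, with inequalities in each of $\theta_0$ and the $\theta_S$. Put

$$
F(\theta)=\ell(\theta)-\ell(\theta^*)+\mathcal K(\theta).
$$

**Lemma 3.** *For fixed $\Lambda\ge1$ and $\omega>0$,*

$$
\sup_{\theta\in\Theta_\Lambda}\big\{|F(\theta)|+|\mathcal K_z(\theta)-\mathcal K(\theta)|-\omega d^2(\theta)\big\}=O_P(1).
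$$

*Proof.* Constants may depend on $\Lambda$. Write $Q=Q_\theta$ and $u=QY$. On $\Theta_\Lambda$ we have $Q\preceq\Lambda I$ and $\Sigma_*\preceq\Lambda\Sigma_\theta$. Also $Q\Sigma_\theta Q=Q$, and

$$
Q_{ii}=\max_{w\perp\mathbf 1}\frac{w_i^2}{w'\Sigma_\theta w}\ge\frac1{4(\theta_0+\sum_S\theta_S)}, \tag{11}
$$

as is seen by taking $w=e_i-e_j$.

*Step 1: deleting an observation.* A partial derivative of $\ell$ in the coordinates of (5) is

$$
Z=\tfrac12(u'Mu-\operatorname{tr}QM),
$$

where $M$ is $I$, $W_S$ or $K_S$. Let $w=Qe_i$. Deleting observation $i$ replaces $Q$ by $Q-ww'/Q_{ii}$, whose $i$th row and column vanish. It therefore decreases $Z$ by

$$
\Delta_i=\frac{u_i}{Q_{ii}}\,w'Mu-\frac12\Big(\frac{u_i^2}{Q_{ii}^2}+\frac1{Q_{ii}}\Big)w'Mw .
$$

Put $\nu_i^2=(QMQMQ)_{ii}$. Given $z$, Lemma 1 bounds the $L^{2q}$ norms of $u_i$ and $w'Mu$ by $C$ and $C\nu_i$. The Cauchy–Schwarz inequality gives $|w'Mw|\le Q_{ii}^{1/2}\nu_i$. Thus the conditional $L^q$ norm of $\Delta_i$ is at most $C\nu_i$. By (T2), and Minkowski's inequality given $z$,

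$$
\|Z-EZ\|_q^2\le C\,\|\operatorname{tr}(QMQMQ)\|_{q/2}. \tag{12}
$$

*Step 2: bounding the trace.* The trace is at most $C\|M\|_F^2$. By (6), the right side of (12) is at most $Cn$ for the coordinate $v$, and at most $Cn^2/k_S$ for $\theta_S$.

Since $\theta_SK_S\preceq\Sigma_\theta$, we also have $K_SQK_S\preceq K_S/\theta_S$ and $\operatorname{tr}(QK_S)\le k_S/\theta_S$. For active narrow effects, this gives the bound $Ck_S$.

For inactive narrow effects we need one more estimate:

$$
\|\operatorname{tr}(QK_SQK_SQ)\|_{q/2}\le\frac{Ck_S^2}{n\theta_S^3}. \tag{13}
$$

In the working model, the best predictor of $\beta_S$ from $A'Y$ and the design is $(\theta_S/k_S)X_S'QY$. The observation errors alone contribute $\theta_0(\theta_S/k_S)^2\|QX_S\|_F^2$ to its conditional mean squared error. That quantity is therefore at most the conditional mean squared error $\varrho$ of

$$
\tilde\beta_S=N^{-1}\sum_{i\le N}\psi_S(x_i)\tilde y_i .
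$$

Given the coefficients and observation $n$, the summands are independent with mean $\beta_S$, and $\|\psi_S(x)\|^2=k_S$. Jensen's inequality and (T1) give $\|\varrho\|_{q/2}\le Ck_S/n$. Now (13) follows from

$$
\operatorname{tr}(QK_SQK_SQ)\le\frac{\|QX_S\|_F^2}{k_S\theta_S}\le\frac{k_S\varrho}{\theta_0\theta_S^3}.
$$

*Step 3: chaining.* Define new coordinates by $\phi_0=\sqrt n(v-v^*)$ and

$$
\phi_S=
\begin{cases}
\sqrt{k_S}\,\{1-(1+n\theta_S/k_S)^{-1/2}\},&S\text{ narrow and inactive},\\
\sqrt{I_S}\,(\theta_S-\delta_S),&\text{otherwise}.
\end{cases}
$$

Then $\|\phi(\theta)\|\le Cd(\theta)$. By Step 2, the $L^q$ norm of each partial derivative of $F$ is at most $C$ times the derivative of the corresponding coordinate of $\phi$. Integrating along segments of the convex set $\Theta_\Lambda$ gives

$$
\|F(\theta)-F(\theta')\|_q\le C\|\phi(\theta)-\phi(\theta')\|.
$$

The same holds for $\mathcal K-\mathcal K_z=E(F\mid z)$.

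A continuous process with these increments on a subset of $\mathbb R^{J+1}$, vanishing at the origin, satisfies $\|\sup_{\|\phi\|\le R}|F|\|_q\le CR$ when $q>J+1$ (van der Vaart and Wellner, 1996, Theorem 2.2.4). Summing over dyadic $R$ shows that both processes are bounded by $O_P(1)(1+\|\phi\|)^{3/2}$, uniformly on $\Theta_\Lambda$. The lemma follows. □

Lemma 3 keeps $\theta_0$ away from zero. Without residual degrees of freedom, small values of $\theta_0$ need a separate argument.

**Lemma 4.** *Let $\mathcal R_n\subset(0,B]\times[0,B]^J$ be nonrandom sets, and let $C_1\ge1$ be a constant. Suppose that, on a design event of probability tending to one,*

$$
\Sigma_*-\Sigma_\theta\preceq\tfrac12\Sigma_*+C_1I\qquad\text{for all }\theta\in\mathcal R_n. \tag{14}
$$

*Then there is $c>0$ such that, for any nonrandom finite measures $\Pi_n$ on $\mathcal R_n$,*

$$
\int\mathcal L\,d\Pi_n\le O_P(1)\,\mathcal L(\theta^*)\int e^{-cd^2}\,d\Pi_n .
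$$

*Proof.* Work on that event. Choose a constant $s\le1/8$ so small that $\kappa(2s-1)\ge2\log(16C_1)$, and put $t=1-s$. Then $\theta_t\in\Theta_{1/s}$. With $\zeta=V^{-1/2}A'Y$, direct calculation gives

$$
\ell(\theta)-\ell(\theta^*)=\frac{\ell(\theta_t)-\ell(\theta^*)}t+R(\theta),\qquad
2R(\theta)=\sum_i\chi_0(\lambda_i)-\zeta'\chi_1(\Gamma)\zeta,
$$

where

$$
\chi_0(\lambda)=\frac{\log(1+t\lambda)}t-\log(1+\lambda),\qquad
\chi_1(\lambda)=\frac{s\lambda^2}{(1+\lambda)(1+t\lambda)}\ge0 .
$$

We claim that

$$
E(e^{R(\theta)}\mid x)\le e^{\mathcal K_z(\theta_t)/2}. \tag{15}
$$

If $1+\lambda\ge s$, the ratio of the derivatives of $\chi_0(\lambda)$ and $\kappa(t\lambda)$ is

$$
\frac{s(1+t\lambda)}{t^2(1+\lambda)}\le\frac{2s}{t^2}\le\frac12 .
$$

Both functions vanish at zero, and both derivatives have the sign of $\lambda$. Hence $\chi_0(\lambda)\le\kappa(t\lambda)/2$ in this range.

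Let $\mathcal V$ be the span of the eigenvectors of $\Gamma$ with $1+\lambda<s$. For a unit vector $u\in\mathcal V$, evaluate (14) at $AV^{-1/2}u$. This gives $u'V^{-1}u\ge1/(4C_1)$. Given $x$, the vector $A'Y$ is normal with identity covariance. Discard the part of $\chi_1(\Gamma)$ outside $\mathcal V$ and apply (T3) to get

$$
E\big(e^{-\zeta'\chi_1(\Gamma)\zeta/2}\mid x\big)\le\prod_{1+\lambda_i<s}\Big\{1+\frac{\chi_1(\lambda_i)}{4C_1}\Big\}^{-1/2}.
$$

For these eigenvalues, $1+t\lambda\le2s$ and $\chi_1(\lambda)\ge1/\{4(1+\lambda)\}$. Thus

$$
\chi_0(\lambda)-\log\Big\{1+\frac{\chi_1(\lambda)}{4C_1}\Big\}\le\log(16C_1)\le\tfrac12\kappa(t\lambda).
$$

Together with (10), this proves (15).

Put $\tilde R=R-\mathcal K_z(\theta_t)/2$. Lemmas 2 and 3, with $d^2(\theta_t)\ge t^2d^2(\theta)$, give uniformly in $\theta$

$$
\ell(\theta)-\ell(\theta^*)-\tilde R(\theta)
=\frac{F(\theta_t)-\mathcal K(\theta_t)}t+\frac{\mathcal K_z(\theta_t)}2
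\le-cd^2(\theta)+O_P(1).
$$

Since $E(e^{\tilde R(\theta)}\mid x)\le1$, Fubini's theorem and Markov's inequality complete the proof. □

## Appendix C: Reduction of the marginal likelihood

Let $X$ and $\beta$ collect the design matrices and coefficients of the slow effects. Their total dimension is $k=O(n^b)$, and the true coefficient vector is $\beta^*$. Let $\vartheta$ collect $\theta_0$ and the $\theta_S$ of the remaining effects, and let $|\vartheta|$ be the sum of its coordinates.

Define $\mathcal L_1(\vartheta,\beta)$ by (4), with response $Y-X\beta$ and with the slow effects deleted from $\Sigma_\theta$. Then

$$
\mathcal L(\theta)=\int\mathcal L_1(\vartheta,\beta)\,N_\theta(d\beta), \tag{16}
$$

where $N_\theta$ is the product of the laws $N(0,\theta_SI/k_S)$ over slow effects. Lemmas 1 and 2 apply to the reduced problem with response $Y_1=Y-X\beta^*$. We write $\mathcal K_1$ for its function $\mathcal K$. Set

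$$
a=\frac{1-b}{3J+10},\qquad\eta=n^{-a},\qquad\mu=\log n+\max_{S\text{ not slow}}\frac n{k_S}=n^{o(1)},
$$

where an empty maximum is zero.

With probability tending to one, the design satisfies the following two properties.

**(D1)** $\|K_S\|\le C\mu$ if $S$ is not slow, and $\|K_S\|\le C$ if $k_S>n^{1+a/2}$.

**(D2)** $\|A'Xh\|^2\ge n\|h\|^2/2$ and $\|Xh\|^2\le2n\|h\|^2$ for all $h$.

For (D1), equation (9) bounds $\|K_S\|$ by $2^p$ times the largest number of units sharing their levels on $S$. That number is at least $m$ with probability at most $n(n/k_S)^{m-1}/m!$.

For (D2), the rows of $[\mathbf 1,X]$ are independent, with identity second moment matrix and squared norm $k+1$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), their Gram matrix has an eigenvalue outside $[n/2,2n]$ with probability at most $2(k+1)e^{-cn/(k+1)}$.

With probability tending to one, we also have

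$$
\|Y\|^2+\|Y_1\|^2\le Cn,\qquad\min_\beta\|A'(Y-X\beta)\|^2\ge n/2. \tag{17}
$$

The first bound follows from Chebyshev's inequality. Given the design, the minimum is noncentral $\chi^2$ with at least $n-1-k$ degrees of freedom, which gives the second.

Let $\mathcal G$ be the set of $(\vartheta,\beta)$ for which each of the following deviations is at most $n^{-a/8}$:

- (i) $|v-v^*|$;
- (ii) $|\theta_S-\delta_S|$, for every effect that is not slow and has $k_S\le n^{1+a/2}$;
- (iii) $\|\beta-\beta^*\|$.

**Lemma 5.** *For every $\gamma$, with probability tending to one, the complement of $\mathcal G$ contributes at most $\mathcal L(\theta^*)e^{-n\eta}$ to $m_\gamma=\iint\mathcal L_1\,dN_\theta\,d\Pi_\gamma$.*

*Proof.* All bounds on random quantities below hold with probability tending to one.

*Step 1: lower bounds.* By (17) and $\log\det V\le\operatorname{tr}\Sigma_*$, we have $\mathcal L(\theta^*)\ge e^{-Cn}$.

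The set $\|\beta-\beta^*\|\le1/n$ has $N_{\theta^*}$-probability at least $e^{-Ck\log n}$. On it, $\log\mathcal L_1(\vartheta^*,\beta)$ varies by $O(1)$, by (D2) and (17). Hence

$$
\mathcal L(\theta^*)\ge\mathcal L_1(\vartheta^*,\beta^*)e^{-n\eta}. \tag{18}
$$

*Step 2: extreme scales.* Given the $\tau_S$, the prior measure of $u=|\vartheta|$ is $du/u$.

Since $\operatorname{tr}K_S=n$, (D1) shows that $K_S$ has at least $cn/\mu$ eigenvalues above $1/2$ when $S$ is not slow. By (T3) and interlacing,

$$
E(\mathcal L_1\mid x)\le\det(I+A'\Sigma_\vartheta A)^{-1/2}\le(1+c|\vartheta|)^{-cn/\mu}.
$$

By Markov's inequality, the region $|\vartheta|>e^{\mu^2}$ contributes at most $e^{-cn\mu}$.

Next, let $U$ be the quadratic form in $\mathcal L_1$. By (D1) and (17), $U\ge cn/(\mu|\vartheta|)$. By (T3), $E(\mathcal L_1e^{U/4}\mid x)\le2^{n/2}$. Hence the region $|\vartheta|<1/n$ contributes at most $e^{-cn^2/\mu}$.

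Both contributions are negligible by Step 1. The remaining region has prior mass $\mu^2+\log n$.

*Step 3: regularization.* Obtain $\vartheta^+$ from $\vartheta$ by adding $\eta$ to $\theta_0$ and then $\eta^2$ to every other coordinate.

For the first change, (T3) bounds the conditional mean of the ratio of the old likelihood to the new one by

$$
\prod_\lambda\Big\{\frac{(\lambda+\eta)^2}{\lambda(\lambda+\eta)+\eta}\Big\}^{1/2},
$$

where $\lambda$ runs over the eigenvalues of $A'\Sigma_\vartheta A$. Each fraction is at most one if $\lambda+\eta\le1$, and at most $1+2\eta$ otherwise. The second change decreases the quadratic form and increases the log determinant by at most $Jn\eta$. Therefore

$$
E\{\mathcal L_1(\vartheta,\beta)/\mathcal L_1(\vartheta^+,\beta)\mid x\}\le e^{Cn\eta}. \tag{19}
$$

*Step 4: a uniform approximation.* The points $\vartheta^+$ lie in the box $\mathcal P$ where $\theta_0\ge\eta$, $\theta_S\ge\eta^2$, and all coordinates are at most $2e^{\mu^2}$. On $\mathcal P$ we have $\Sigma_{\vartheta^*}\preceq C\eta^{-2}\Sigma_\vartheta$. With $Q=Q_\vartheta$, define

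$$
\ell_1(\vartheta)=\log\mathcal L_1(\vartheta,\beta^*),\qquad
G(\vartheta)=Y_1'QY_1-\min_h(Y_1-Xh)'Q(Y_1-Xh).
$$

The quantity $G$ is the squared norm of the projection of $Q^{1/2}Y_1$ onto the range of $Q^{1/2}X$. This range has dimension at most $k$. It is determined by $z$, because $X$ has the same range as $\sum_{S\text{ slow}}K_S$. Lemma 1 gives $EG\le C\eta^{-2}k$.

Deleting observation $i$ changes $\ell_1$, up to a nonrandom constant, by

$$
\frac{(QY_1)_i^2}{2Q_{ii}}-\frac12\log Q_{ii}.
$$

By Lemma 1, the first term has $L^2$ norm at most $C\eta^{-2}$. By (11) and $Q\preceq I/\eta$, the second is $O(\mu^2)$. Thus (T2) gives $\operatorname{Var}\ell_1\le Cn\eta^{-4}$. The same bound holds at $\vartheta^*$.

Take a net of $\mathcal P$ with mesh $\eta^2$ in logarithmic coordinates. It has at most $\eta^{-3(J+1)}$ points for large $n$. Moving to a nearest net point changes $\Sigma_\vartheta$ and $Q$ by factors within $e^{\pm\eta^2}$ in the semidefinite order. By (17), it changes $\ell_1$, $E\ell_1$ and $G$ by at most $Cn\eta$.

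Chebyshev's and Markov's inequalities on the net now give

$$
\sup_{\mathcal P\cup\{\vartheta^*\}}\big(|\ell_1-E\ell_1|+G\big)\le Cn\eta,
$$

since the total failure probability on the net is at most $C\eta^{-(3J+9)}(k+1)/n\to0$.

Put $h=\beta-\beta^*$. Because $h'X'QY_1\le G+h'X'QXh/4$, we conclude that

$$
\log\frac{\mathcal L_1(\vartheta^+,\beta)}{\mathcal L_1(\vartheta^*,\beta^*)}
\le-\mathcal K_1(\vartheta^+)-\tfrac14h'X'Q_{\vartheta^+}Xh+Cn\eta. \tag{20}
$$

*Step 5: outside $\mathcal G$.* Suppose that a deviation in (i) or (ii) exceeds $n^{-a/8}$. On the segment from $\vartheta^*$ to $\vartheta^+$, take the first point at which one of those deviations equals $n^{-a/8}/2$. All coordinates of this point are at most $B$. Lemma 2 and monotonicity along rays give $\mathcal K_1(\vartheta^+)\ge cn^{1-3a/4}$.

Otherwise (iii) fails, while $\Sigma_{\vartheta^+}\preceq C\mu I$ by (D1). Then (D2) gives

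$$
h'X'Q_{\vartheta^+}Xh\ge cn^{1-a/4}/\mu\ge cn^{1-3a/4}.
$$

In both cases, (20) is at most $-cn^{1-3a/4}$. Combine this with (18), (19) and Markov's inequality, noting that $n\eta=o(n^{1-3a/4})$. □

Let $\bar\theta$ be obtained from $\theta$ by replacing each narrow coordinate $\theta_S$ by the nearest point of $[\delta_S/2,B]$. Fix $0<\omega\le1/(2J+2)$, and put

$$
U_\gamma=\int_{|v-v^*|\le\omega}e^{-cd^2(\bar\theta)}\,\Pi_\gamma(d\theta),\qquad
V_\gamma=n^{-1/2}\prod_{S\in\gamma}I_S^{-1/2}.
$$

**Lemma 6.** *(a) For a sufficiently small $c>0$ and every $\gamma$,*

$$
m_\gamma/\mathcal L(\theta^*)=O_P(U_\gamma+e^{-n\eta}).
$$

*If $\gamma$ omits an active narrow effect, the term $U_\gamma$ can be dropped.*

*(b) We have $\mathcal L(\theta^*)V_\gamma/m_\gamma=O_P(1)$ for $\gamma=\gamma^*$. Under the hypotheses of Theorem 3, this holds for all $\gamma\supseteq\gamma^*$.*

*Proof.* (a) By Lemma 5, it is enough to integrate over $\mathcal G$. If $\gamma$ omits an active narrow effect, $\mathcal G$ has prior measure zero for large $n$.

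Otherwise, on $\mathcal G$ each slow block satisfies $\|\beta_S\|^2\in[\delta_S/2,B]$. As a function of $\theta_S$, the $N(0,\theta_SI/k_S)$ density at $\beta_S$ is unimodal with mode $\|\beta_S\|^2$. Replacing $\theta_S$ by $\bar\theta_S$ therefore cannot decrease this density. The other narrow coordinates are unchanged on $\mathcal G$. By (16), the integral over $\beta$ is at most $\mathcal L(\bar\theta)$.

The resulting points $\bar\theta$ satisfy (14):

- For slow effects, $\delta_S-\bar\theta_S\le\delta_S/2$.
- For effects in (ii), $|\delta_S-\theta_S|\,\|K_S\|\le Cn^{-a/8}\mu\to0$.
- For the remaining effects, $\|K_S\|\le C$.

Apply Lemma 4 to the image of the restricted prior under $\theta\mapsto\bar\theta$.

(b) Consider the box

$$
0\le v-v^*\le\omega n^{-1/2},\qquad0\le\theta_S-\delta_S\le\omega I_S^{-1/2}\quad(S\in\gamma).
$$

On it $\theta_0\in[1/2,3/2]$, so it lies in $\Theta_2$, and the prior density is bounded below. Also $d^2\le C$.

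By (6) and Step 2 of Lemma 3, $E\operatorname{tr}\{(QM)^2\}$ is at most $Cn$ for the coordinate $v$ and at most $CI_S$ for $\theta_S$. Hence (10) gives $\mathcal K\le C$ on the box. By Lemma 3, $\ell-\ell(\theta^*)\ge-O_P(1)$ uniformly there. The volume of the box is a constant times $V_\gamma$. □

## Appendix D: Proofs of the theorems

**Proof of Theorem 1.** Since $V_{\gamma^*}\ge n^{-C}$, Lemma 6 settles the models that omit an active narrow effect. For the other $\gamma\ne\gamma^*$, it suffices to show that $U_\gamma=o(V_{\gamma^*})$. Choose $\omega$ so that also $\omega\le\delta_S/2$ for all active $S$.

Split the integral according to the set

$$
\mathcal A=\{S\in\gamma\cap\gamma^*:|\theta_S-\delta_S|\le\omega\}.
$$

For $S\in\gamma^*\setminus\mathcal A$ we have $d_S^2(\bar\theta_S)\ge\omega^2I_S$.

Fix the $\tau_S$ for $S\in\gamma\setminus\mathcal A$, and put $D=1+\sum\tau_S$, where the sum is over the wide effects in $\gamma\setminus\mathcal A$. On the region considered,

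$$
\theta_0D=v-\sum_{S\in\mathcal A\text{ wide}}\theta_S\ge1-(J+1)\omega\ge\tfrac12 .
$$

By (H), $\theta_0^{-1}\pi_S(\theta_S/\theta_0)\le C/\theta_S\le C$ for $S\in\mathcal A$. With these $\theta_S$ fixed, $d\theta_0/\theta_0=dv/(\theta_0D)\le2\,dv$. So $(v,(\theta_S)_{S\in\mathcal A})$ has bounded prior density on the region.

For $T\in\gamma\setminus\gamma^*$ we have $\theta_T=\tau_T\theta_0\ge\tau_T/(2D)$. Integrating the Gaussian factors in $v$ and $(\theta_S)_{S\in\mathcal A}$ bounds this part of $U_\gamma/V_{\gamma^*}$ by

$$
C\prod_{S\in\gamma^*\setminus\mathcal A}I_S^{1/2}e^{-cI_S}\;\cdot\;
E_\tau\prod_{T\in\gamma\setminus\gamma^*}\exp\Big\{-c\,d_T^2\Big(B\wedge\frac{\tau_T}{2D}\Big)\Big\}, \tag{21}
$$

where $E_\tau$ is expectation under the hyper-priors. Both factors are bounded.

If $\gamma$ omits an active wide effect $S$, then $I_S=n^2/k_S\to\infty$, and the first factor tends to zero.

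Otherwise $\gamma$ contains an inactive effect $T$. For every fixed $u>0$, $d_T^2(u)\to\infty$. For wide $T$ this uses $k_T=o(n^2)$, and for narrow $T$ it uses $n/k_T\to\infty$. By (H), $\tau_T/(2D)$ is bounded below by a positive random variable whose law does not depend on $n$. The second factor tends to zero by dominated convergence.

There are finitely many sets $\mathcal A$, so the proof is complete. □

**Proof of Theorem 2.** Subtract $\alpha$ and the other effects from $Y$. Let $P_0$ be the joint law of the design and response under $f_S=0$ and $\sigma^2=1+\delta_n$. Let $P_1$ be their law when $\sigma=1$ and $\beta_S\sim N(0,\delta_nI/k_S)$.

Given the design, the two covariance matrices are $(1+\delta_n)I$ and $(1+\delta_n)I+\delta_nW_S$. The eigenvalues $\lambda_i$ of $\delta_nW_S/(1+\delta_n)$ are bounded away from $-1$. Hence

$$
\mathrm{KL}(P_1\|P_0)=\tfrac12E\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le C\delta_n^2n^2/k_S\le C .
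$$

Every event $R$ satisfies $P_1(R)\log\{1/P_0(R)\}\le\mathrm{KL}(P_1\|P_0)+\log2$. The rejection probability under $P_1$ therefore tends to zero.

Under the mixing law, $\|f_S\|_2^2/\delta_n\sim\chi^2_{k_S}/k_S$, and $f_S(x)\sim N(0,\delta_n)$ for every $x$. For a large constant $C$, the set

$$
\big\{\delta_n/C\le\|f_S\|_2^2\le C\delta_n,\ \ \|f_S\|_{4J+4}\le C\sqrt{\delta_n}\big\}
$$

thus has probability at least $1/2$. For each $n$, some member of this set has rejection probability at most twice that under $P_1$. These members form the required sequence. □

**Proof of Theorem 3.** The region $|v-v^*|\le\omega$ has bounded prior mass. If $\gamma$ omits an active wide effect $S$, then $U_\gamma\le C\exp(-cn^2\delta_S^2/k_S)$, which is smaller than every power of $1/n$. Together with Lemma 6, this settles all $\gamma\not\supseteq\gamma^*$.

Let $\gamma\supseteq\gamma^*$. The part of $U_\gamma$ where $|\theta_S-\delta_S|>\omega$ for some wide $S$ is also smaller than every power of $1/n$, because $n^2/(k_S\log n)\to\infty$.

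On the rest, $\theta_0\in[1/2,3/2]$. The densities $\pi_S$ are now bounded. Hence $v$ and the wide coordinates have bounded prior density, and, given them, the narrow coordinates are independent with bounded probability densities. Integration gives the following factors.

- The coordinate $v$ gives $O(n^{-1/2})$.
- A wide effect gives $O(I_S^{-1/2})$.
- An active narrow effect gives $O(k_S^{-1/2}+e^{-ck_S})=O(I_S^{-1/2})$.
- An inactive narrow effect gives at most

$$
C\int_0^B\{1+(nu/k_S)^2\}^{-ck_S}\,du+\{1+(nB/k_S)^2\}^{-ck_S}. \tag{22}
$$

Expression (22) tends to zero by dominated convergence, and $I_S^{-1/2}\to0$ for wide effects. Thus $U_\gamma=o(V_{\gamma^*})$ whenever $\gamma\supsetneq\gamma^*$. This proves (a).

If $k_S\to\infty$, the first term of (22) is at most

$$
\frac{Ck_S}n\int_0^\infty(1+x^2)^{-ck_S}\,dx=O(\sqrt{k_S}/n)=O(I_S^{-1/2}),
$$

and the second is smaller than every power of $1/n$. Hence $U_\gamma=O(V_\gamma)$, both for the model in (b) and for $\gamma=\gamma^*$. Lemma 6 gives $m_\gamma\asymp_P\mathcal L(\theta^*)V_\gamma$ for both models. Taking the ratio proves (b). □
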